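# Worst-case residuals of linear multi-step methods with variable step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennanen and Svaiter proved that a class of linear multi-step methods (LMM) solves every solvable maximal monotone inclusion, provided the step sizes stay away from zero. We determine which rates can be attached to this theorem. For a fixed method of their class, started from a single point and run with exact resolvents, let $R_N$ be the worst residual of the $N$th iterate over all operators, all starting points within unit distance of a solution, and all step sizes $c_k\ge1$. There are three possibilities. For the proximal point algorithm, $R_N$ is known to be of order $N^{-1/2}$. For every other method that applies the resolvent to convex combinations of earlier iterates, we show that $R_N=\exp(-\Theta(\sqrt{\ln N}))$. For the remaining methods, $R_N$ does not tend to zero. For the under-relaxed proximal point algorithm we also find the exact constant in the exponent. The examples use large, non-monotone step sizes.

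**Key words.** proximal point algorithm – monotone operator – linear multi-step method – last iterate – lower bound

## 1. Introduction

Let $T:X\rightrightarrows X$ be a maximal monotone mapping on a real Hilbert space, and suppose that the inclusion
$$T(x)\ni0\tag{1}$$
has a solution $\bar x$. The resolvents $J_c=(I+cT)^{-1}$, $c>0$, are everywhere defined, and both $J_c$ and $I-J_c$ are nonexpansive [11]. The *proximal point algorithm* (PPA) [13] solves (1) by iterating them. Reading the PPA as the implicit Euler scheme, Pennanen and Svaiter [12] replaced it by a *linear multi-step method* (LMM). When started from a single point, their method takes the following form.

**Algorithm 1**

0. Given $x^0\in X$, put $x^k=x^0$ and $u^k=0$ for $k\le0$, and let $k=1$;
1. Form $s^k=\sum_{j=1}^m(\alpha_jx^{k-j}-\beta_ju^{k-j})$;
2. Pick $c_k>0$ and compute $x^k=J_{c_k}(s^k)$;
3. Put $u^k=s^k-x^k$ and $v^k=u^k/c_k$, increase $k$, and return to 1.

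Since $v^k\in T(x^k)$, we call $\|v^k\|$ the *residual*. Let
$$A(\zeta)=1-\sum_{j=1}^m\alpha_j\zeta^j,\qquad B(\zeta)=1+\sum_{j=1}^m\beta_j\zeta^j .$$
We call an LMM *admissible* if it satisfies the conditions of [12, Theorem 1]:

1. $\alpha_j\ge0$, $\sum\alpha_j=1$, and $1$ is the only zero of $A$ in the closed unit disc;
2. $|\beta_j|\le\alpha_j$ for all $j$, with at least one strict inequality.

That theorem states that, for an admissible method with $\inf c_k>0$, the iterates converge weakly to a solution and $c_kv^k\to0$. The case $m=1$, $\beta_1=h-1$ is the relaxed PPA of Eckstein and Bertsekas [6],
$$s^{k+1}=(1-h)s^k+hJ_{c_k}(s^k),\qquad 0<h<2.\tag{2}$$

We ask how far this theorem can be made quantitative. For a given method, define
$$R_N=\sup\{\|v^N\|\ :\ 0\in T(\bar x),\ \|x^0-\bar x\|\le1,\ c_1,\dots,c_N\ge1\},$$
where the supremum also runs over all $X$ and all maximal monotone $T$.

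For the PPA, Brézis and Lions [1] proved that $\|v^N\|^2\le\|x^0-\bar x\|^2/\sum_{k\le N}c_k^2$, so $R_N\le N^{-1/2}$. Skew-symmetric maps of the plane attain this order; see Gu and Yang [8]. With a constant step size, (2) has the same rate [4, 5]. The proof in [12] bounds $\sum\|u^k\|^2$, so the *best* of the first $N$ residuals is $O(N^{-1/2})$ for every admissible method. A last-iterate lower bound of order $N^{-1/2}$ for explicit stationary multi-step methods appears in [7]. We know of no earlier lower bound above this order for admissible methods, and of no uniform last-iterate rate beyond the PPA when only $c_k\ge1$ is assumed.

These results suggest that $N^{-1/2}$ should be the general answer. In fact, the PPA is the only admissible method with any polynomial rate. Write
$$\frac{A(\zeta)}{B(\zeta)}=1-\sum_{j\ge1}a_j\zeta^j,$$
and call the method *averaging* if $a_j\ge0$ for all $j$. Methods with $A/B=1-\zeta$ generate the iterates of the PPA, and we identify them with it. We prove that
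$$\begin{aligned}&R_N=\exp\big(-\Theta(\sqrt{\ln N})\big)&&\text{for averaging methods other than the PPA,}\\ &\liminf_{N\to\infty}R_N>0&&\text{for methods that are not averaging.}\end{aligned}$$
The constants depend on the method. Every admissible method with all $\beta_j=0$ is averaging. Method (2) has $a_j=h(1-h)^{j-1}$, so it is averaging exactly when $h\le1$. For $0<h<1$ we obtain
$$R_N=\exp\Big(-(1+o(1))\sqrt{\ln\tfrac1{1-h}\cdot\ln N}\,\Big).\tag{3}$$
The lower bounds also hold for the two inexact versions in [12], since both accept exact iterates. They use the freedom to raise and lower $c_k$ sharply. We make no claim of sharpness for step sizes confined to a fixed bounded interval.

Section 2 gives the device from which all our examples are built, and treats methods that are not averaging. Sections 3 and 4 contain the lower and upper bounds for averaging methods, and Section 5 proves (3).

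## 2. Methods without a rate

Throughout, the method is admissible. Write $B/A=\sum_{j\ge0}g_j\zeta^j$. In terms of formal power series, Algorithm 1 says that $A\sum_{k\ge1}(x^k-x^0)\zeta^k+B\sum_{k\ge1}u^k\zeta^k=0$. Equivalently,
$$s^k=x^0+\sum_{j=1}^{k-1}a_j(x^{k-j}-x^0).\tag{4}$$
Thus $s^k$ depends on the earlier step sizes only through the earlier iterates. The only pole of $B/A$ in the closed unit disc is a simple one at $1$. Hence, for some $C$ and $\theta<1$,
$$|g_j-h|\le C\theta^j,\qquad h:=\frac{1+\sum\beta_j}{\sum j\alpha_j}>0.\tag{5}$$
For method (2), this $h$ is the relaxation parameter.

As is usual in performance estimation [14], we specify only finitely many points of the graph of $T$. Given orthonormal vectors $e_1,\dots,e_{M+1}$, put
$$z_n=2(e_1+\dots+e_{n-1})+e_n,\qquad 1\le n\le M+1.$$
The next lemma lets the iterates jump to these points by means of very long steps.

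**Lemma 1.** *Let $x^0,\dots,x^N$ be given, define $s^k$ by (4), and let $1\le k_1<\dots<k_M<N$. Call the other indices in $\{1,\dots,N\}$ ordinary. Assume that*

1. *$x^{k_n}=z_n$, $\langle e_n,s^{k_n}\rangle<1$, and $\langle e_i,s^{k_n}\rangle=0$ for $i>n$;*
2. *for ordinary $k$ we have $s^k-x^k=c_kv^k$ with $c_k\ge1$, and these pairs $(x^k,v^k)$ form a monotone set;*
3. *$\langle v^k,x^k-z_n\rangle>0$ for all ordinary $k$ and all $n\le M+1$.*

*Then $R_N\ge\|v^N\|/\|x^0-z_{M+1}\|$.*

*Proof.* For $i<n\le M+1$, assumption 1 gives
$$\langle s^{k_i}-z_i,\,z_i-z_n\rangle=1-\langle e_i,s^{k_i}\rangle>0.$$
Starting from the ordinary pairs, add the pairs $(z_n,(s^{k_n}-z_n)/c_{k_n})$ for $n=1,\dots,M$ in turn. Each pair $(x,v)$ already present satisfies $\langle v,x-z_n\rangle>0$, so monotonicity is preserved if $c_{k_n}\ge1$ is large enough. For the same reason we may then add $(z_{M+1},0)$.

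Let $T$ be a maximal monotone extension of this set. Then $x^k=J_{c_k}(s^k)$ for all $k\le N$. Replacing $T$ by $x\mapsto T(Dx)/D$, with $D=\|x^0-z_{M+1}\|$, divides all iterates and residuals by $D$. $\square$

**Theorem 1.** *Assume that the method is admissible and that $a_j<0$ for some $j$. Then $\inf_{N>j}R_N>0$.*

*Proof.* Let $x^0=0$, $M=j$, $k_n=N-j-1+n$ and $x^{k_n}=z_n$. For $k<k_1$, take any $c_k\ge1$ and $v^k=-\varepsilon e_1$. These first iterates, and $s^{k_1}$, are multiples of $e_1$ of size $O(\varepsilon)$.

The $z_n$ are linearly independent, so there is a vector $w$ with $\langle w,z_1\rangle=-1$ and $\langle w,z_n\rangle=0$ for $n\ge2$. By (4), $\langle w,s^N\rangle\to|a_j|$ as $\varepsilon\downarrow0$. Put
$$c_N=1,\qquad v^N=\frac{|a_j|}{2\|w\|^2}\,w .$$
Then $\langle w,x^N\rangle\to|a_j|/2$. The assumptions of Lemma 1 therefore hold for small $\varepsilon$, and the resulting bound does not depend on $N$. $\square$

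Averaging methods are mean value iterations in the sense of Mann [10], as the following lemma shows.

**Lemma 2.** *For an averaging method, $\sum a_j=1$ and $\sum ja_j=1/h$. The weights $b_i=h\sum_{j>i}a_j$, $i\ge0$, sum to one. For some $C$ and $\theta<1$ they satisfy $b_{i+n}\le C\theta^nb_i$ for all $i,n\ge0$.*

*Proof.* Suppose the radius of convergence of $\sum a_j\zeta^j$ were at most one. By Pringsheim's theorem it would be a pole of this rational function. The series would then take the value $1$ somewhere in $(0,1)$, producing a zero of $A$. So the radius exceeds one, and evaluating $A/B$ and its derivative at $1$ gives the stated sums.

The sequence $(b_i)$ has a rational generating function and tends to zero. Its shifts span a finite-dimensional space of null sequences, on which the shift operator has spectral radius less than one. Apply its powers to $(b_{i+n})_{n\ge0}$, whose supremum norm is $b_i$. $\square$

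Note that (4) now reads $s^k=\sum_{j\ge1}a_jx^{k-j}$, and that $h<1$ unless the method is the PPA.

## 3. A lower bound for averaging methods

The example consists of stages separated by jumps. In stage $n$ the operator takes a constant value of size $r_n$, and the iterates move a small distance $\tau_n$. The jump that follows makes the relevant monotonicity inequalities strict by a margin of order $r_n$. This margin allows $r_{n+1}$ to be of order $r_n/\tau_n$. The distances $\tau_n$ decrease only geometrically, so about $\sqrt{\ln N}$ stages undo any polynomial progress.

**Theorem 2.** *Assume that the method is admissible and averaging, and is not the PPA. Then there is a $C$ such that $R_N\ge\exp(-C\sqrt{\ln N})$ for all large $N$.*

*Proof.* Consider a random walk that starts at $k$ and moves $j$ places to the left with probability $a_j$. It visits $l\le k$ with probability $g_{k-l}$. In particular $g_{i+j}\ge g_ig_j$. Since $g_j\to h\in(0,1)$, it follows that
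$$g_+:=\sup_{j\ge1}g_j<1,\qquad g_-:=\inf\{g_j:g_j>0\}>0.$$
Let $\kappa=h(1-g_+)/8$, and choose an integer $L\ge1$ with $|g_j-h|\le2\kappa$ for $j\ge L$. Put $\gamma=\min\{\kappa,g_-\}/4$ and $\tau_n=\gamma^{n+2}$ for $n\ge-1$.

Let $M$ be the least positive integer with $\gamma^{-M(M+1)/2}\ge2N$, so that $M=O(\sqrt{\ln N})$. Set $k_0=0$ and $k_n=N-3L(M+1-n)$ for $1\le n\le M$. For large $N$ we have $k_1\ge3L$.

Assign an ordinary index $k$ to the stage $I_n$ if $n\ge1$ is the largest integer with $k>k_n$ and $g_{k-k_n}>0$. If there is no such integer, assign it to $I_0$. Then $N\in I_M$, and $|I_n|\le4L$ for $n\ge1$. For $n<M$ we have $I_n\subset(k_n,k_{n+1}+L)$, and the integers in $[k_n+L,k_{n+1}-L]$ make up at least a quarter of $I_n$.

Let $f_0,\dots,f_{M+1}$ be further orthonormal vectors, orthogonal to the $e_i$. Put $x^0=\tau_{-1}f_0$ and $x^{k_n}=z_n$. For $k\in I_n$, put
$$v^k=w_n:=r_n(f_n-f_{n+1}-e_{n+1}),\qquad c_k=\frac{\tau_n}{r_n|I_n|},\qquad x^k=s^k-c_kv^k,$$
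where
$$r_0=\tau_0/|I_0|,\qquad r_n=\min\{\gamma^{-n}r_{n-1},\ \tau_n/(4L)\}.$$
Then $c_k\ge1$. Once the second term attains the minimum, it does so for all larger $n$. Since $r_0\ge\gamma^2/(2N)$, the choice of $M$ gives $r_M=\tau_M/(4L)$.

Stop the walk from an ordinary $k$ when it first meets a jump time or a nonpositive index, and call that index $\sigma$. Iterating (4) gives
$$x^k=\mathbb E\,x^\sigma-\sum_{l\ \mathrm{ordinary}}p_{k,l}\,c_lv^l,\tag{6}$$
where $p_{k,l}$ is the probability of visiting $l$ before stopping.

Let $k\in I_n$. By the definition of the stages and $g_{i+j}\ge g_ig_j$, the walk cannot visit $k_i$ or $I_i$ for $i>n$. Thus (6) has the following consequences.

- (a) $x^k\in\operatorname{span}\{e_i,f_i:i\le n+1\}$, and its $e_{n+1}$- and $f_{n+1}$-coordinates lie in $[0,\tau_n]$.
- (b) $|\langle f_i,x^k\rangle|\le\gamma$ for all $i$, and $\langle e_i,x^k\rangle\ge g_-$ for $1\le i\le n$.
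- (c) $\langle f_n,x^k\rangle\ge\kappa\tau_{n-1}-\tau_n$.

The second part of (b) holds because the walk stops at $k_n$ with probability $g_{k-k_n}\ge g_-$. Property (c) is immediate for $n=0$. For $n\ge1$ and $l\in[k_{n-1}+L,k_n-L]$ we have
$$p_{k,l}=g_{k-l}-g_{k-k_n}g_{k_n-l}\ge h(1-g_+)-4\kappa=4\kappa .$$
These $l$ form at least a quarter of $I_{n-1}$, which proves (c).

We now check the assumptions of Lemma 1. The first follows from (a). By (a) and (c),
$$\langle w_n,x^k\rangle\ge r_n(\kappa\tau_{n-1}-3\tau_n)>0\qquad(k\in I_n).\tag{7}$$
Since $\langle w_n,z_i\rangle\le0$, this gives the third.

Monotonicity within a stage is trivial. Let $l\in I_i$ and $k\in I_n$ with $i<n$. By (7),
$$\langle w_n-w_i,x^k-x^l\rangle>-\langle w_i,x^k\rangle-\langle w_n,x^l\rangle .$$
By (b), $-\langle w_i,x^k\rangle\ge r_i(g_--2\gamma)\ge\gamma r_i$. By (a), the product $\langle w_n,x^l\rangle$ vanishes if $i\le n-2$, and is at most $r_n\tau_{n-1}\le\gamma r_i$ if $i=n-1$. So the ordinary pairs form a monotone set, and Lemma 1 gives
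$$R_N\ge\frac{r_M}{2\sqrt{M+1}}=\frac{\gamma^{M+2}}{8L\sqrt{M+1}}.\qquad\square$$

The slow decay also occurs along a single run.

**Corollary 1.** *For every admissible method other than the PPA, there are a maximal monotone $T$ on $\ell^2$ with a zero, a starting point, step sizes $c_k\ge1$ and a constant $C$ such that $\|v^k\|\ge\exp(-C\sqrt{\ln k})$ for infinitely many $k$.*

*Proof.* In both constructions, any fixed initial segment of step sizes can be prescribed when $N$ is large. This is explicit in Theorem 1. In Theorem 2, keep $c_k=1$ on the rest of $I_0$ and take $r_0=\tau_0/\sum_{I_0}c_k$. For large $N$ we still have $r_0\ge\gamma^2/(2N)$, and $[L,k_1-L]$ carries at least a quarter of this sum. The proof is otherwise unchanged.

Choose examples $(T_i,x_i^0)$ with horizons $N_i$ inductively, each extending the step sizes of the previous one, with $\exp\sqrt{\ln N_i}\ge i$. Translate and scale them so that $0\in T_i(0)$ and $\|x_i^0\|=1/i$. Their Hilbert direct sum is maximal monotone, the algorithm acts componentwise, and the bound holds at every $k=N_i$. $\square$

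## 4. An upper bound for averaging methods

In this section the method is averaging, $\bar x=0$, $\|x^0\|\le1$ and $c_k\ge1$. Monotonicity gives $\|x^k\|^2+\|u^k\|^2\le\|s^k\|^2$, so $x^k$, $s^k$ and $u^k$ stay in the closed unit ball $\mathbb B$. Define
$$Z_r=\{p\in\mathbb B:\ \|w\|\le r\text{ for some }w\in T(p)\},\qquad d_r(x)=\operatorname{dist}(x,Z_r),$$
and let $K_r$ be the closed convex hull of $Z_r$. The following estimates are standard in nature; compare the convex approximation property of Bruck [2] and the transportation formula for enlargements [3].

**Lemma 3.** *Let $r,R,c>0$.*

1. *$J_c(Z_r)\subset Z_r$, $d_r(J_cx)\le d_r(x)$ and $\|x-J_cx\|\le d_r(x)+cr$.*
2. *If $q\in K_r$, $p\in\mathbb B$ and $w\in T(p)$, then $\langle w,q-p\rangle\le2r$. Moreover, $\|q-J_cq\|^2\le2cr$, and some point of $Z_R$ is within $2r/R$ of $q$.*
3. *For a finite or countable convex combination of a bounded family, $d_R(\sum\lambda_ix_i)\le\sum\lambda_id_r(x_i)+2r/R$.*

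*Proof.* If $w\in T(p)$, monotonicity gives $\|p-J_cp\|\le c\|w\|$. Since $(p-J_cp)/c\in T(J_cp)$, part 1 follows from the nonexpansiveness of $J_c$ and $I-J_c$.

The first inequality of part 2 holds on $Z_r$ by monotonicity, and it is affine in $q$. Taking $p=J_cq$ gives the second, and the choice $c=2r/R^2$ gives the last claim. Part 3 follows by approximating each $x_i$ from $Z_r$. $\square$

For a bounded sequence $(z^k)$, write $\bar z^k=\sum_{i\ge0}b_iz^{k-i}$. Then
$$\bar z^k-\bar z^{k-1}=h\Big(z^k-\sum_ja_jz^{k-j}\Big).\tag{8}$$
Applying this to $\|x^k\|^2$, and to $(g_k)$ extended by zero, we get
$$\sum_k\|u^k\|^2\le1/h,\qquad\sum_{i=0}^nb_ig_{n-i}=h.\tag{9}$$

**Lemma 4.** *If $(z^k)_{k\le l}$ is bounded and $z^k=\sum_ja_jz^{k-j}-\phi^k$ for $k>l$, then for $n\ge1$,*
$$z^{l+n}=\sum_{i\ge0}\nu_{n,i}z^{l-i}-\sum_{j=1}^ng_{n-j}\phi^{l+j}.$$
*Here $\nu_{n,i}\ge0$, $\sum_i\nu_{n,i}=1$ and $|\nu_{n,i}-b_i|\le C\theta^nb_i$, with $C$ and $\theta<1$ depending only on the method.*

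*Proof.* Solving the recursion gives $\nu_{n,i}=\sum_{j=1}^ng_{n-j}a_{i+j}$. Constant sequences show that these weights sum to one. Finally,
$$\nu_{n,i}-b_i=\sum_{j=1}^n(g_{n-j}-h)a_{i+j}-b_{i+n}.$$
Since $a_{i+j}\le b_{i+j-1}/h$, this is $O(n\theta^nb_i)$ by (5) and Lemma 2. Now enlarge $\theta$. $\square$

The next lemma is the main step. The distance to $Z_r$ can be reduced by a fixed factor, at the price of multiplying $r$ by a negative power of that distance.

**Lemma 5.** *There are constants $\varrho,\eta_0\in(0,1)$ and $P,C_0$, depending only on the method, with the following property. Let $r>0$, $0<\delta\le1$, $0<\eta\le\eta_0\delta^2$ and $k_0\ge0$. If $d_r(x^k)\le\delta$ for all $k\ge k_0$, then*
$$d_{r\eta^{-P}}(x^k)\le\varrho\delta\qquad\text{for all }k\ge k_0+C_0\big(r^{-2}+\ln(1/\eta)\big).$$

*Proof.* We choose first a large integer $L$ and then a small $\eta_0$. Constants $C$ do not depend on $L$, while those in $O(\eta)$ may. The symbol $\omega$ stands for quantities that depend only on the method and $L$, and tend to zero as $L\to\infty$. Put $r_i=r\eta^{-i}$ and $D_i=d_{r_i}$, so that $D_{i+1}\le D_i$.

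*Step 1: reduction.* Let $k_1=k_0+\lceil\ln\eta/\ln\theta\rceil$. In an average with weights $a_j$ or $b_j$ formed at a time $k\ge k_1$, the indices below $k_0$ have total weight at most $C\eta$. Lemma 3 gives
$$D_{i+1}(x^k)\le\sum_ja_jD_i(x^{k-j})+2\eta .$$
Since $g_n=\sum_{j=1}^na_jg_{n-j}$ for $n\ge1$, induction on $n$ shows that, for $k\ge k_1$ and $t\ge0$,
$$D_i(x^k)\le\delta-t\quad\Longrightarrow\quad D_{i+n}(x^{k+n})\le\delta-g_nt+Cn\eta.\tag{10}$$

Fix $k\ge k_1+1/(hr^2)$. It suffices to find $k'\in[k-2L,k]$, $k'\ge k_1$, with
$$D_{2L+4}(x^{k'})\le\varrho_1\delta,\tag{11}$$
where $\varrho_1<1$ is a constant. Indeed, $g_n\ge h/2$ for $n\ge L$, so (10) then gives the conclusion at time $k+L$ with $P=5L+4$.

Let $l$ be the last index up to $k$ with $\|v^l\|\le r_2$. By (9), $l$ exists and $l\ge k_1$. If $k-l\le2L$, take $k'=l$. From now on assume $k>l+2L$.

*Step 2: removing the influence of the past.* For $l<j\le k$ we have $c_j\le1/r_2$, so $c_jr\le\eta^2$. By Lemma 3, the resolvents $J_c$ with $c\le c_j$ move points of $K_r$ by at most $2\eta$.

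For $j\le l$, choose $q^j\in Z_r$ with $\|x^j-q^j\|\le D_0(x^j)+\eta$. Continue the sequence by $q^j=\sum_ia_iq^{j-i}$ for $j>l$. Put
$$q=\bar q^{\,l}\in K_r,\qquad z^j=x^j-q^j+q,\qquad y^j=\sum_ib_ix^{j-i}.$$
Then $z^j=\sum_ia_iz^{j-i}-u^j$ for $j>l$. By (8), $\bar z^j=y^j$ for $j\ge l$, and $y^j=y^{j-1}-hu^j$. Nonexpansiveness and induction give
$$\|x^j-q^j\|,\ \|u^j\|,\ \|y^j-q\|\ \le\ \delta+C(j-l)\eta\qquad(l<j\le k).\tag{12}$$

By Lemma 4,
$$z^j-y^j=\sum_i(\nu_{j-l,i}-b_i)(x^{l-i}-q^{l-i})-\sum_{l<i\le j}(g_{j-i}-h)u^i .$$
Let $\Sigma=\sum_{l+L<j\le k}\|u^j\|^2$. For $j>l+2L$, the first sum and the terms with $i\le l+L$ in the second have total norm at most $CL\theta^{j-l-L}\delta$. Young's convolution inequality and (9) therefore give
$$\sum_{l<j\le k}\|z^j-y^j\|^2\le C,\qquad\sum_{l+2L<j\le k}\|z^j-y^j\|^2\le C\Sigma+\omega\delta^2.\tag{13}$$

We need two more consequences of Lemma 4, both for $l+L\le j\le k$. First, $q^j=(1-\epsilon)q+\epsilon q'$ with $q'\in K_r$ and $\epsilon=C\theta^{j-l}\le1/2$. Hence
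$$x^j=(1-\epsilon)z^j+\epsilon q'+\epsilon(x^j-q^j).$$
By Lemma 3 and (12), for every $p$ and every $i\ge1$,
$$D_{i+1}(x^j)\le D_i(p)+\|z^j-p\|+\omega\delta+4\eta.\tag{14}$$

Second, let $p\in\mathbb B$ and $w\in T(p)$. The affine function $\ell(x)=2r-\langle w,x-p\rangle$ is nonnegative on $K_r$. Lemma 4 gives $|\ell(q^j)-\ell(q)|\le\epsilon\ell(q)\le2\epsilon\ell(q^j)$, and so
$$|\langle w,q^j-q\rangle|\le C\theta^{j-l}\big(r+\|w\|\min\{\|p-q\|,\|p-q^j\|\}\big).\tag{15}$$

*Step 3: comparison with the PPA.* We compare the iterates with exact resolvent sequences, in the spirit of Kobayashi [9]. Let $j_0\in\{l+L,\,l+2L\}$, and let $p^{j_0}\in\mathbb B$ satisfy $\|p^{j_0}-q\|\le2\delta$. For $j_0<j\le k$, define
$$p^j=J_{hc_j}(p^{j-1}),\qquad\hat u^j=(p^{j-1}-p^j)/h\in c_jT(p^j).$$
As in (12), both $\|p^j-q\|$ and $\|\hat u^j\|$ are at most $C(j-l)\delta$. Monotonicity gives $\langle u^j-\hat u^j,x^j-p^j\rangle\ge0$. Applying (15) at $x^j$ and at $p^j$, we obtain
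$$\langle u^j-\hat u^j,z^j-p^j\rangle\ge-\epsilon_j,\qquad\epsilon_j=C\theta^{j-l}(j-l)^2\delta^2.\tag{16}$$
Note that $\sum_{j>j_0}\epsilon_j\le\omega\delta^2$.

*Step 4: a bound for small $\Sigma$.* Take $j_0=l+2L$ and $p^{j_0}=y^{j_0}$, which is allowed by (12). We have $y^{j-1}-p^{j-1}=y^j-p^j+h(u^j-\hat u^j)$. Expanding, using (16), and completing the square gives
$$\|y^j-p^j\|^2\le\|y^{j-1}-p^{j-1}\|^2+\|z^j-y^j\|^2+2\epsilon_j .$$
By (13), it follows that $\|z^k-p^k\|\le C\sqrt\Sigma+\omega\delta$.

Since $D_2(x^l)=0$, we can apply (10) at $l$ with $t=\delta$. Together with Lemma 3 and (9), this gives
$$D_{2L+3}(p^k)\le D_{2L+3}(y^{j_0})\le\Big(1-\sum_{i=0}^{2L}b_ig_{2L-i}\Big)\delta+O(\eta)=(1-h)\delta+O(\eta).$$
By (14), with a constant $C_1$ independent of $L$,
$$D_{2L+4}(x^k)\le(1-h+\omega)\delta+C_1\sqrt\Sigma+O(\eta).\tag{17}$$

*Step 5: a bound for large $\Sigma$.* Now take $j_0=l+L$, and $p^{j_0}\in Z_{r_1}$ within $2\eta$ of $q$. Then $p^j\in Z_{r_1}$ and $\|\hat u^j\|\le c_jr_1\le\eta\|u^j\|$.

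Let $E^j(p)=\sum_ib_i\|z^{j-i}-p\|^2$. By (8) and convexity,
$$E^j(p^j)-E^{j-1}(p^j)\le-h\|u^j\|^2-2h\langle u^j,z^j-p^j\rangle .$$
Since $E^{j-1}(p)-\|y^{j-1}-p\|^2$ does not depend on $p$,
$$E^{j-1}(p^j)-E^{j-1}(p^{j-1})\le2h\langle\hat u^j,y^{j-1}-p^j\rangle .$$
Adding these inequalities and using (16), we get
$$E^j(p^j)-E^{j-1}(p^{j-1})\le-h\|u^j\|^2+2\epsilon_j+2\eta\|u^j\|\,\|y^{j-1}-z^j\| .$$
The last terms sum to $O(\eta)$ by (9) and (13). Also, $E^{j_0}(p^{j_0})\le\delta^2+O(\eta)$ by (12). Hence
$$E^k(p^k)\le(1+\omega)\delta^2-h\Sigma+O(\eta).$$
Because $\sum_{i\le L}b_i\ge1-\omega$, a bound of the same form holds for $\|z^{k'}-p^k\|^2$ at some $k'\in[k-L,k]$. By (14),
$$D_2(x^{k'})^2\le(1+\omega)\delta^2-h\Sigma+O(\eta).\tag{18}$$

If $C_1\sqrt\Sigma\le h\delta/2$, use (17), and otherwise use (18). In both cases (11) holds once $L$ is large and $\eta_0$ is small. $\square$

**Theorem 3.** *Assume that the method is admissible and averaging. Then there is a $\kappa>0$ such that $R_N\le\exp(-\kappa\sqrt{\ln N})$ for all large $N$.*

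*Proof.* Let $n=\lfloor\kappa'\sqrt{\ln N}\rfloor$ and $\eta=\eta_0\varrho^{2n}$. The hypothesis of Lemma 5 holds with $r=N^{-1/4}$, $\delta=1$ and $k_0=0$. Apply the lemma $n$ times. The total delay is $O(n(\sqrt N+n))$. So, for large $N$,
$$d_R(x^k)\le\varrho^n\quad\text{for all }k\ge N/2,\qquad R=N^{-1/4}\eta^{-Pn}.$$
If $\kappa'>0$ is small enough, then $R/\eta\le N^{-1/8}$ for large $N$. Lemma 3 and $c_N\ge1$ give
$$\|v^N\|\le d_{R/\eta}(s^N)+R/\eta\le\varrho^n+C\theta^{N/2}+2\eta+N^{-1/8}.\qquad\square$$

## 5. The case of one step

For method (2), both arguments can be sharpened until they meet.

**Theorem 4.** *For the relaxed PPA (2) with $0<h<1$, formula (3) holds.*

*Proof. Upper bound.* We keep the normalization of Section 4. Consider one step $s'=s-hu=x+(1-h)u$, where $u=cv$. Let $p\in Z_r$, $p'=J_{hc}p$ and $\hat u=(p-p')/h$, so that $\|\hat u\|\le cr$. Monotonicity gives
$$\|s-p\|^2\ge\|s'-p'\|^2+2h(1-h)\langle u-\hat u,u\rangle+h^2\|u-\hat u\|^2 .$$
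Hence, whenever $\|v\|\ge r$,
$$d_r(s')^2\le d_r(s)^2-h(2-h)(1-r/\|v\|)^2\|u\|^2.\tag{19}$$

Fix $\varepsilon\in(0,h)$, and put
$$\varrho=\frac{1-h}{1-\varepsilon},\qquad r_0=(hN)^{-1/2},\qquad r_n=\frac{2r_{n-1}}{\varepsilon^2\varrho^n}.$$
Let $M$ be the largest $n$ with $r_n\le\varrho^n$. Then $M\sim\sqrt{\ln N/\ln(1/\varrho)}$. By (9), there is a $k\le N$ with $\|v^k\|\le\|u^k\|\le r_0$. For this $k$,
$$d_{r_n}(s^k)\le\varrho^n\qquad(0\le n\le M).\tag{20}$$

We claim that every later step preserves (20). This is trivial for $n=0$. For $n\ge1$ there are three cases.

- If $\|v\|\ge r_n$, use (19).
- If $\|v\|\le r_{n-1}/\varepsilon$, Lemma 3 applied to $s'=(1-h)s+hx$ gives $d_{r_n}(s')\le(1-h)\varrho^{n-1}+\varepsilon\varrho^n=\varrho^n$.
- Otherwise $x\in Z_{r_n}$, so $D:=d_{r_n}(s')\le(1-h)\|u\|$. Applying (19) with $r=r_{n-1}$ gives
$$\varrho^{2n-2}\ge D^2\Big(1+\frac{(1-\varepsilon)^2h(2-h)}{(1-h)^2}\Big)\ge\frac{D^2}{\varrho^2}.$$

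Thus $\|v^N\|\le d_{r_M}(s^N)+r_M\le2\varrho^M$. Letting $\varepsilon\downarrow0$ gives the upper bound in (3).

*Lower bound.* We modify the example of Section 3 in two ways. Slow rotations replace the constant values, so that almost nothing is lost within a stage. A linear component raises the initial residual from order $1/N$ to order $N^{-1/2}$.

Fix $\varepsilon\in(0,1/10)$ and put $\tau_1=\varepsilon h(1-h)/4$. Let $X=Y\oplus\operatorname{span}\{e_i,f_i\}$, where $Y=\ell^2(\mathbb N_0;\mathbb R^2)$. Let $U$ be the left shift on $Y$, and let $T_Y$ be the maximal monotone linear relation with resolvent $(I+U)/2$. For $w\in T_Y(y)$ we have
$$\langle w,y\rangle=\tfrac14|(y+w)_0|^2.\tag{21}$$
Put $K=4/(h(1-h))$. The starting point lies in $Y$. Its $i$th term is $N^{-1/4}\chi(i)$, where the two entries of $\chi(i)$ are the indicators of $|i-hN/2|\le3K\sqrt N$ and of $|i-hN/2|\le K\sqrt N$.

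The run consists of stages $0,\dots,M$, and stage $n\ge1$ is preceded by a jump to $z_n$. In stage $n$ we apply (2) to $T_Y\times F_n$, where $F_n$ is the following monotone affine map.

- In stage 0, $F_0=-r_0e_1$ with $r_0=N^{-2}$, and $c_k=1$. The length of this stage is chosen so that the run has $N$ steps.
- Stage 1 has $N_1=\lceil\sqrt N\rceil$ steps with $c_k=1$. Here $F_1=-r_1(f_2+e_2)$ and $r_1=\tau_1/N_1$.
- For $n\ge2$, identify the plane of $f_n,f_{n+1}$ with $\mathbb C$, and let $\xi(x)$ be the component of $x$ in it. Stage $n$ has $L$ steps, with
$$F_n(x)=r_n\big((\varepsilon-\mathrm i)\,\xi(x)/\tau_n-\varepsilon e_{n+1}\big),\qquad c_k=\frac{\pi\tau_n}{2hLr_n}.$$
Here $\tau_n$ is the $f_n$-coordinate of $s^k$ at the start of the stage. In particular, $\tau_2=h(1-h)\tau_1$.

Let $\mu=\pi(\varepsilon-\mathrm i)/(2hL)$. A stage $n\ge2$ multiplies $\xi(s^k)$ by $(1-h\mu/(1+\mu))^L$, which tends to $\mathrm ie^{-\pi\varepsilon/2}$ as $L\to\infty$. Fix $L$ so large that the imaginary part $\lambda$ of this factor is at least $1-2\varepsilon$, and that throughout the stage
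$$\tau_n^2/2\le|\xi(x^k)|^2\le\tau_n^2,\qquad0\le\langle e_{n+1},x^k\rangle\le2\varepsilon\tau_n.\tag{22}$$
Then $\tau_{n+1}=\varrho\tau_n$ for $n\ge2$, where now $\varrho=(1-h)\lambda$. Define
$$r_n=\min\Big\{\frac{\varepsilon h\,r_{n-1}}{4\tau_{n-1}},\ \frac{\tau_n}L\Big\}\qquad(n\ge2),$$
so that $c_k\ge1$. Let $M\ge3$ be least with $\varrho^{-(M-2)(M-3)/2}\ge N_1$. As in Theorem 2, $r_M=\tau_M/L$. Also, $M\sim\sqrt{\ln N/\ln(1/\varrho)}$.

We check the assumptions of Lemma 1. The first is clear. For $k$ in stage $n$, write $w^k=F_n(x^k)$. The $f$-component of every iterate has norm at most $\tau_1$, and $\langle e_i,x^k\rangle\ge h$ for $1\le i\le n$. By (22), $\langle w^k,x^k\rangle>0$ if $n\ge2$.

Let $l$ be in stage $i<n$. These facts bound $\langle w^l,x^l-x^k\rangle/r_i$ below by $h-1/N$ if $i=0$, by $h-3\tau_1$ if $i=1$, and by $\varepsilon h-2\tau_1$ if $i\ge2$. So, for large $N$,
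$$\langle w^l,x^l-x^k\rangle\ge\varepsilon hr_i/2 .$$
If $n\ge2$, then $\langle w^k,x^l\rangle$ vanishes for $i\le n-2$, and is at most $2r_n\tau_{n-1}\le\varepsilon hr_i/2$ for $i=n-1$. The contributions from $Y$ are nonnegative. This proves monotonicity, except between stages 0 and 1. Assumption 3 is clear in stage 0. It holds in stages $n\ge2$ because $\langle w^k,z_i\rangle\le0$.

In the remaining inequalities $k$ is in stage 1, and the only negative term is $\langle w^k,x^k\rangle\ge-2\tau_1^2/\sqrt N$. We show that the contribution from $Y$ outweighs it. Let $S_j$ be binomial with parameters $j$ and $h/2$, and let $\sigma^k$ be $N^{1/4}$ times the zeroth term of the $Y$-component of $s^k$. Then
$$\sigma^l=\mathbb E\chi(S_{l-1})\ \text{ in stage 0},\qquad\sigma^k=(1-h)\,\mathbb E\chi(S_{k-2})\ \text{ in stage 1}.$$
By Chebyshev's inequality, $|S_j-hj/2|\le K\sqrt N/2$ with probability at least $1-K^{-2}$.

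In stage 1 we have $N-(k-2)\le2\sqrt N$ for large $N$, so both entries of $\sigma^k$ are within $K^{-2}$ of $1-h$. In stage 0, if $h(N-l+1)/2\ge2K\sqrt N$, the second entry of $\sigma^l$ is at most $K^{-2}$. Otherwise its first entry is at least $1-K^{-2}$. Thus $|\sigma^k-\sigma^l|$ and $|\sigma^k|$ are both at least $h(1-h)/2$. By (21), the contribution from $Y$ is at least
$$\frac{h^2(1-h)^2}{16\sqrt N}>\frac{2\tau_1^2}{\sqrt N}.$$

Lemma 1 therefore applies. Since $\|x^0\|^2\le8K+2$ and $\|v^N\|\ge\varepsilon r_M$, it gives $R_N\ge c\,\varrho^M/\sqrt M$, with $c>0$ independent of $N$. Finally, $\varrho\to1-h$ as $\varepsilon\downarrow0$. $\square$

Note that sharp decreases of the step size are needed for this behavior of (2). With $t=(1-h)c_k/c_{k+1}$, monotonicity gives $\langle v^{k+1}-v^k,v^{k+1}-tv^k\rangle\le0$. So the residual is nonincreasing if $c_{k+1}\ge|1-h|\,c_k$ for all $k$, and the rate $O(N^{-1/2})$ then follows from the summability of $\|u^k\|^2$.
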